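\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\self}{\mathrm{self}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\up}{\uparrow}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{On the Instance-Specific Risk and Sharp Separability of\\ Symmetric Convex Least Squares Estimators}
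\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares under an arbitrary permutation-invariant convex constraint or penalty in the Gaussian sequence model, with dimension $N$ and unit noise. At every signal where the risk exceeds a constant multiple of $\log\log N$, we determine it up to absolute constants from the value of the estimator at one explicit deterministic vector. We then construct a deterministic coordinatewise rule, of risk $\rho$, whose mean squared distance to the estimator is $O(\rho^{1/3}\log^{2/3}(e+\rho)+\log\log N)$. This gives the risk with leading constant one whenever it is much larger than $\log\log N$. The threshold $\log\log N$ cannot be lowered, and the worst-case mean squared distance from a well-specified constrained estimator to the coordinatewise rules has exact order $N^{1/3}\log^{2/3}N$. The cube root comes from isotonic regression, which controls the fluctuations of the Lagrange multipliers. Analogous risk formulas hold for orthogonally invariant matrix denoising, above a logarithmic threshold.
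\end{abstract}

\section{Introduction}

Fix a dimension $N\geq1$, a noise level $\sigma_\xi>0$ and a signal $\beta^\star\in\bR^N$, and observe $y=\beta^\star+\xi$ with $\xi\sim\mathcal N(0,\sigma_\xi^2I_N)$. Call $g:\bR^N\to\bR\cup\{+\infty\}$ a \emph{symmetric penalty} if it is proper, lower semicontinuous, convex and invariant under permutations of the coordinates. We want to compute
\begin{align}\label{eq:estimator}
R:=\bE\|\hat\beta-\beta^\star\|_2^2,\quad\mbox{where}\quad
\hat\beta=\Prox_g[y]:=\argmin_{\beta\in\bR^N}\Bigl(\frac12\|y-\beta\|_2^2+g(\beta)\Bigr).
\end{align}
If $g$ is the convex indicator of a \emph{symmetric set} $T$, meaning a nonempty closed convex permutation-invariant set, then $\hat\beta=\Proj_T[y]$ is the constrained least squares estimator (LSE).

Chatterjee \cite{Cha} expressed the risk of a constrained LSE through localized Gaussian widths, which are hard to evaluate at a given signal. Explicit answers are known in the small-noise limit \cite{OH} and in the worst case over $\ell_p$ balls \cite{AJPU}. General lower bounds for seminorm penalties are in \cite{Bel}, and minimax estimation over symmetric norm balls is studied in \cite{Ney}.

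Shang \cite{Sha} recently obtained explicit instance-specific sharp rates for $\ell_q$ ellipsoids, $\ell_1$ balls and $kB_1^N\cap B_\infty^N$. In these sets the coordinates are coupled by one separable constraint. Gromov's waist inequality lets one replace its Lagrange multiplier by a deterministic \emph{self-regularization strength} at a cost of $\sigma_\xi^2$, and the resulting surrogate estimator acts coordinate by coordinate. That work proceeds set by set and gives no master theorem. The following example shows what stands in the way of one.

\begin{Example}\label{ex:marcinkiewicz}
Let $w_1\geq\dots\geq w_N>0$. Let $T$ consist of the vectors whose $k$ largest absolute entries sum to at most $w_1+\dots+w_k$, for every $k\leq N$. This is the dual ball of the SLOPE norm \cite{BBSSC}. It has $N$ multipliers, and the corresponding Lagrangian is not separable. The waist inequality in codimension $N$ charges $N\sigma_\xi^2$, which is already the trivial bound on $R$ for $\beta^\star\in T$.
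\end{Example}

Separable surrogates nevertheless exist in a coarse sense. Hu and Lu \cite{HL} found one for SLOPE, and Celentano treated all symmetric penalties. His theorem is the closest earlier result that we know.

\begin{Theorem}[\cite{Cel}, Theorem 2]\label{theo:celentano}
For every symmetric penalty, signal and noise level there is a nondecreasing $1$-Lipschitz function $\eta$ such that, with $\eta$ applied coordinatewise,
\[
\bP\bigl(\|\hat\beta-\eta(y)\|_2^2>4\varepsilon N\sigma_\xi^2\bigr)\leq C\varepsilon^{-1}\exp\bigl(-cN\varepsilon^3/\log^2\varepsilon\bigr),\qquad 0<\varepsilon\leq\tfrac12 .
\]
Here $c$ and $C$ depend on $\|\beta^\star\|_2^2/(N\sigma_\xi^2)$.
\end{Theorem}

This inequality only controls squared distances above $\sigma_\xi^2N^{2/3}$. It therefore does not identify smaller risks, which are typical of sparse problems. The method behind it is Wasserstein concentration of the empirical distribution of $y$, and this costs order $N\sigma_\xi^2$ when the entries of $\beta^\star$ are far apart. Our contribution is the following.

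\begin{framed}
For every symmetric penalty and every signal, we compute the risk up to absolute constants when $R\geq C\sigma_\xi^2\log\log N$, and up to a factor $1+o(1)$ when $R\gg\sigma_\xi^2\log\log N$. We show that this threshold is sharp for both formulas, and we find the exact worst-case order of the error of separable approximation for well-specified constrained LSEs.
\end{framed}

\subsection{Structure of this work}

Section~\ref{sec:main} states the results, works out an example and treats matrix denoising. Section~\ref{sec:analysis} proves the theorems for vectors. The matrix theorem and the auxiliary lemmas are proved in the appendix.

\subsection{Notation}

From now on $c,C,N_0$ and the constants hidden in $\lesssim,\gtrsim,\asymp$ are positive and absolute. Put $[N]=\{1,\dots,N\}$ and $\ell_N=\log\log(16N)\geq1$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The cone of nondecreasing vectors in $\bR^n$ is $\cM_n$. The nondecreasing rearrangement of $x$ is $x^\up$, and the map $x\mapsto x^\up$ is $1$-Lipschitz. For $J\subset[N]$, $x_J$ is the subvector indexed by $J$, padded with zeros when it is used as an element of $\bR^N$. The \emph{normal scores} $q^{(n)}\in\cM_n$ are $q^{(n)}_i=\Phi^{-1}(i/(n+1))$.

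\section{Main Results}\label{sec:main}

\paragraph{The explicit rate.}
Define the centered version of the ideal risk of Donoho and Johnstone \cite{DJ},
\[
\cI=\min_{a\in\bR}\sum_{j=1}^N\min\bigl\{(\beta_j^\star-a)^2,\sigma_\xi^2\bigr\}.
\]
Let $a_\star$ attain the minimum, let $J_\star=\{j:|\beta^\star_j-a_\star|>\sigma_\xi\}$, and let $n=N-|J_\star|$. Define $y^\circ\in\bR^N$ by
\[
y^\circ_{J_\star}=\beta^\star_{J_\star},\qquad y^\circ_{J_\star^c}=a_\star\one+\sigma_\xi q^{(n)} .
\]
Thus $y^\circ$ keeps the large entries of the signal and replaces the others by normal scores. Neither $\cI$ nor $y^\circ$ depends on $g$. Put
\begin{align}\label{eq:rstar}
r_\star^2=\cI+\bigl\|\Prox_g[y^\circ]-\beta^\star\bigr\|_2^2 .
\end{align}

\begin{Theorem}\label{theo:rate}
For every $N\geq1$, $\sigma_\xi>0$, $\beta^\star\in\bR^N$ and every symmetric penalty $g$,
\begin{align}\label{eq:rate}
\cI\leq20R\quad\mbox{and}\quad\Bigl|\sqrt R-\bigl\|\Prox_g[y^\circ]-\beta^\star\bigr\|_2\Bigr|\leq3\sqrt\cI+C\sigma_\xi\sqrt{\ell_N}.
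\end{align}
Hence $R+\sigma_\xi^2\ell_N\asymp r_\star^2+\sigma_\xi^2\ell_N$, and $R\asymp r_\star^2$ as soon as one of the two exceeds $C\sigma_\xi^2\ell_N$. If $g$ is also invariant under sign changes of coordinates, the same holds with $a=a_\star=0$ in the definitions above.
\end{Theorem}

\paragraph{The surrogate estimator and the exact risk.}
Let $m=\bE y^\up$ be the vector of expected order statistics, so that $m_1<\dots<m_N$, and let $b=\Prox_g[m]$. Let $\eta_\self:\bR\to\bR$ be the piecewise linear interpolation of the points $(m_i,b_i)$, constant on $(-\infty,m_1]$ and on $[m_N,\infty)$. By Lemma~\ref{lem:order} below it is nondecreasing and $1$-Lipschitz, so it is the proximal map of a convex function on $\bR$ \cite[Fact 2.1]{Cel}. This function plays the role of the self-regularization strength of \cite{Sha}. The surrogate estimator and its normalized risk are
\begin{align}\label{eq:rho}
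\tilde\beta=\bigl(\eta_\self(y_j)\bigr)_{j=1}^N,\qquad
\rho=\frac1{\sigma_\xi^2}\sum_{j=1}^N\int_\bR\bigl(\eta_\self(\beta_j^\star+\sigma_\xi t)-\beta_j^\star\bigr)^2\varphi(t)\,dt .
\end{align}
The next theorem is our main result.

\begin{Theorem}\label{theo:surrogate}
For every $N\geq1$, $\sigma_\xi>0$, $\beta^\star\in\bR^N$ and every symmetric penalty $g$,
\begin{align}\label{eq:surrogate}
\bigl(\sqrt R-\sigma_\xi\sqrt\rho\bigr)^2\leq\bE\|\hat\beta-\tilde\beta\|_2^2\leq C\sigma_\xi^2\Bigl(\rho^{1/3}\log^{2/3}(e+\rho)+\ell_N\Bigr).
\end{align}
\end{Theorem}

\paragraph{Optimality.}
Both terms on the right of \eqref{eq:surrogate} are needed, even for constraints and even if each coordinate may use its own arbitrary function. Let
\[
\Delta^2(T,\beta^\star)=\inf_{f_1,\dots,f_N}\sum_{j=1}^N\bE\bigl(\Proj_T[y]_j-f_j(y_j)\bigr)^2,
\]
where the $f_j$ are measurable and may depend on $T$, $\beta^\star$ and $\sigma_\xi$.

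\begin{Theorem}\label{theo:lower}
Let $N\geq N_0$ and $\sigma_\xi>0$.
\begin{enumerate}
\item There are a symmetric set $T$ and $\beta^\star\in T$ with $\Delta^2(T,\beta^\star)\geq c\sigma_\xi^2N^{1/3}\log^{2/3}N$.
\item There is a symmetric set $T$ containing $\beta^\star=0$ for which $r_\star^2\leq C\sigma_\xi^2$ and $\rho\leq C$, while $R\geq\Delta^2(T,0)\geq c\sigma_\xi^2\ell_N$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{coro:main}
Along any sequence of dimensions, noise levels, signals and symmetric penalties with $R/(\sigma_\xi^2\ell_N)\to\infty$, we have $R=(1+o(1))\sigma_\xi^2\rho$. Moreover, for $N\geq N_0$,
\[
\sup_{T\ \mathrm{symmetric}}\ \sup_{\beta^\star\in T}\ \Delta^2(T,\beta^\star)\asymp\sigma_\xi^2N^{1/3}\log^{2/3}N .
\]
\end{Corollary}

\subsection{Examples}

For SLOPE, the proximal map is one isotonic regression \cite{BBSSC}. By Moreau's decomposition the same is true for the ball in Example~\ref{ex:marcinkiewicz}. In both cases, for all weights and all signals, \eqref{eq:rstar} is thus read off from one deterministic isotonic regression. The next example is solved by hand in Section~\ref{sec:computation}.

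\begin{Example}\label{ex:two}
Let $\sigma_\xi=1$ and $\beta^\star=(N^{1/5},0,\dots,0)$, and consider
\[
T_1=\conv\bigl(N^{1/5}B_1^N\cup N^{-1/2}B_\infty^N\bigr),\qquad T_2=N^{1/5}B_1^N+N^{-1/2}B_\infty^N .
\]
Then $\beta^\star\in T_1\subset T_2\subset2T_1$. As $N\to\infty$, the LSE over $T_1$ has risk $(1+o(1))N^{2/5}$, and the LSE over $T_2$ has risk $(2+o(1))\log N$.
\end{Example}

So a formula for the risk must distinguish bodies that agree up to a factor of two. In particular one cannot treat a general symmetric body by passing to an equivalent norm.

\subsection{Comments}

Formula \eqref{eq:rstar} has the shape of the Feature Space Decomposition used in \cite{Sha}. Take $a_\star=0$. Then $\cI=\sigma_\xi^2|J_\star|+\|\beta^\star_{J_\star^c}\|_2^2$ is a variance on an estimation subspace plus a bias on a free subspace. The two blocks of $\Prox_g[y^\circ]-\beta^\star$ supply the bias on the first subspace and the noise retained on the second. One decomposition serves all symmetric penalties.

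Theorem~\ref{theo:rate} has a short proof, because it may discard errors of order $\cI$. Theorem~\ref{theo:surrogate} cannot do so, since $\cI$ is often comparable to $R$. Its proof uses the fact that, after the data are sorted, both the estimator and the residual are nondecreasing vectors. On the ranks where the residual is small, we bound its fluctuations as one bounds the error of an isotonic regression. On the other ranks, the order statistics themselves hardly fluctuate. The two subjects of \cite{Sha}, self-regularization and isotonic regression, are therefore linked: the isotonic rate is the price of making all the multipliers of a symmetric constraint deterministic.

Our results cover the $\ell_1$ ball and $kB_1^N\cap B_\infty^N$, although for these two sets \cite{Sha} has the better threshold $C\sigma_\xi^2$. They do not cover ellipsoids with unequal axes.

\subsection{Matrix Denoising}

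Let $1\leq p\leq d$ and $d\geq2$. Observe $Y=B^\star+\sigma_\xi G\in\bR^{p\times d}$, where $G$ has independent standard normal entries. Let $g$ be proper, lower semicontinuous and convex, with $g(UBV^\top)=g(B)$ for all orthogonal $U,V$. Put $\hat B=\Prox_g[Y]$ and $R=\bE\|\hat B-B^\star\|_F^2$. Precise risks are known for singular value shrinkers in the worst case over low-rank matrices \cite{DG} and in the spiked limit \cite{GD}. Here both $g$ and $B^\star$ are arbitrary.

Write $s(B)\in\cM_p$ for the singular values, $s^\star=s(B^\star)$, and $P$ for the proximal map of $x\mapsto g(\diag x)$ on $\bR^p$. Let $k$ be the number of $s^\star_i$ exceeding $\sigma_\xi\sqrt d$. Obtain $s^\circ$ from $s^\star$ by replacing its first $p-k$ entries by $\sigma_\xi\bE s(G')$, where $G'$ is a standard Gaussian $(p-k)\times(d-k)$ matrix. Put
\[
\cI=\sum_{i=1}^p\min\bigl\{(s_i^\star)^2,\sigma_\xi^2d\bigr\},\qquad r_\star^2=\cI+\|P(s^\circ)-s^\star\|_2^2 .
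\]
Let $m=\bE s(Y)$. Let $\eta_\self$ be the odd piecewise linear function through $(0,0)$ and the points $(m_i,P(m)_i)$, constant on $[m_p,\infty)$. Obtain $\tilde B$ by applying $\eta_\self$ to the singular values of $Y$, and put $\rho=\sigma_\xi^{-2}\bE\|\tilde B-B^\star\|_F^2$.

\begin{Theorem}\label{theo:matrix}
Let $L=\log(ep)$. For every such $g$, every $B^\star$ and every $\sigma_\xi>0$,
\[
R+\sigma_\xi^2L\asymp r_\star^2+\sigma_\xi^2L\qquad\mbox{and}\qquad\bE\|\hat B-\tilde B\|_F^2\leq C\sigma_\xi^2\bigl(\rho^{1/3}L^{2/3}+L\bigr).
\]
\end{Theorem}

We do not claim that the remainders in Theorem~\ref{theo:matrix} are optimal.

\section{Analysis of symmetric estimators}\label{sec:analysis}

\subsection{Preliminaries}

Rescaling and translating along $\one$ preserve the class of symmetric penalties. In the proofs of Theorems~\ref{theo:rate} and~\ref{theo:surrogate} we may therefore take $a_\star=0$, and we take $\sigma_\xi=1$ everywhere.

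Call $P:\bR^N\to\bR^N$ a \emph{shrinker} if it commutes with permutations and is firmly nonexpansive:
\begin{align}\label{eq:firm}
\|P(x)-P(x')\|_2^2\leq\langle P(x)-P(x'),x-x'\rangle\qquad\mbox{for all }x,x'.
\end{align}
Shrinkers are $1$-Lipschitz. The proximal map of a symmetric penalty is a shrinker \cite[Chapter 12]{BC}. So is any nondecreasing $1$-Lipschitz function applied coordinatewise. The first lemma is standard; compare \cite{Cel}.

\begin{Lemma}\label{lem:order}
Let $P$ be a shrinker. If $x_i\leq x_j$, then $0\leq P(x)_j-P(x)_i\leq x_j-x_i$. If $P$ also commutes with sign changes, then $P(x)_j$ lies between $0$ and $x_j$.
\end{Lemma}
\begin{proof}
Let $x'$ be $x$ with coordinates $i$ and $j$ exchanged, and put $t=P(x)_j-P(x)_i$. Then \eqref{eq:firm} reads $t^2\leq t(x_j-x_i)$. For the second claim, let $x'$ be $x$ with the sign of $x_j$ reversed.
\end{proof}

The next lemma applies the one-sided event argument of \cite{Sha} to pairs of coordinates.

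\begin{Lemma}\label{lem:ideal}
Every shrinker satisfies $\cI\leq20\,\bE\|P(y)-\beta^\star\|_2^2$. If $P$ commutes with sign changes, the same bound holds for $\sum_j\min\{(\beta^\star_j)^2,1\}$.
\end{Lemma}
\begin{proof}
Put $R_j=\bE(P(y)_j-\beta_j^\star)^2$. Let $i\neq j$ and $\delta=\beta_i^\star-\beta_j^\star\geq0$. The event $\{\xi_i-\xi_j\leq-1\}$ has probability at least $1/5$. On it, Lemma~\ref{lem:order} gives $P(y)_i-P(y)_j\leq(\delta-1)_+$. Hence
\[
2(R_i+R_j)\geq\bE\bigl(\delta-P(y)_i+P(y)_j\bigr)^2\geq\tfrac15\min\{\delta^2,1\}.
\]
Summing over all ordered pairs gives $4N\sum_jR_j\geq N\cI/5$. For the second claim, suppose $\beta_j^\star\geq0$; the other sign is symmetric. On $\{\xi_j\leq-1\}$ we have $P(y)_j\leq(\beta_j^\star-1)_+$, so $R_j\geq\bar\Phi(1)\min\{(\beta^\star_j)^2,1\}$.
\end{proof}

We need two facts about order statistics, proved in Section~\ref{sec:tools}. The first extends the $\log\log N$ bound of Bobkov and Ledoux \cite{BL} to unequal means.

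\begin{Lemma}\label{lem:variance}
Let $m=\bE y^\up$ and $z=y^\up-m$. For all $\tau,A\geq0$,
\begin{align}
\sum_{i:\,|m_i|\leq\tau}\bE z_i^2&\lesssim\tau+\sqrt{\log(eN)},\label{eq:var_central}\\
\bE\|z\|_2^2&\lesssim A+\#\{j:|\beta_j^\star|>A\}+\ell_N.\label{eq:var_total}
\end{align}
\end{Lemma}

\begin{Lemma}\label{lem:scores}
Let $\xi$ be standard Gaussian in $\bR^n$ and $\mu^{(n)}=\bE\xi^\up$. Then:
\begin{enumerate}
\item $(i-1)/n\leq\Phi(\mu^{(n)}_i)\leq i/n$ for all $i$, $\|\mu^{(n)}-q^{(n)}\|_2\lesssim1$, and $\bE\|\xi^\up-q^{(n)}\|_2^2\lesssim\ell_n$;
\item if $\mathrm{rk}(j)$ is the rank of $\xi_j$, then $\sum_{j=1}^n\bE\bigl(\xi_j-\bE[\mu^{(n)}_{\mathrm{rk}(j)}\mid\xi_j]\bigr)^2\lesssim1$.
\end{enumerate}
\end{Lemma}

\subsection{The explicit rate}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
Let $P=\Prox_g$. The first inequality in \eqref{eq:rate} is Lemma~\ref{lem:ideal}. Put $S=J_\star^c$, $\beta'=\beta^\star_{J_\star}$ and $y'=\beta'+\xi_S$. Then
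\[
\bE\|y-y'\|_2^2=|J_\star|+\|\beta_S^\star\|_2^2=\cI,\qquad\|\beta^\star-\beta'\|_2^2\leq\cI .
\]
So $\sqrt R$ is within $2\sqrt\cI$ of $(\bE\|P(y')-\beta'\|_2^2)^{1/2}$. Permutations of $S$ fix $\beta'$, so sorting the coordinates of $y'$ inside $S$ does not change $\|P(y')-\beta'\|_2$. Therefore
\[
\bigl|\|P(y')-\beta'\|_2-\|P(y^\circ)-\beta'\|_2\bigr|\leq\|(\xi_S)^\up-q^{(n)}\|_2 .
\]
The right side has second moment at most $C\ell_N$ by Lemma~\ref{lem:scores}. Replacing $\beta'$ by $\beta^\star$ in $\|P(y^\circ)-\beta'\|_2$ costs another $\sqrt\cI$. This proves \eqref{eq:rate}, which gives $R\lesssim r_\star^2+\ell_N$ and $r_\star^2\lesssim R+\ell_N$.
\end{proof}

\subsection{Implicit regularization: from symmetric to isotonic problems}

For $v\in\cM_n$ and $z\in\bR^n$, define
\[
\Omega(v,z)=\sup_{w\in\cM_n}\bigl\{2\langle z,w-v\rangle-\|w-v\|_2^2\bigr\},
\]
with $\Omega=0$ if $n=0$. This function is convex in $z$, and $0\leq\Omega(v,z)\leq\|z\|_2^2$.

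The following deterministic inequality says that a shrinker passes a perturbation through on $J$ and absorbs it on $J^c$, up to two isotonic terms. The set $J$ is ours to choose. Exchanging estimator and residual on a subspace is the partial inverse of Spingarn \cite{Spi}.

\begin{Proposition}\label{prop:decomposition}
Let $P$ be a shrinker and $J\subset[N]$. Let $x,m\in\bR^N$ be such that $x_J,m_J,x_{J^c},m_{J^c}$ are nondecreasing. Put $z=x-m$, $b=P(m)$ and $u=m-b$. Then
\[
\|P(x)-b-z_J\|_2^2\leq\Omega(u_J,z_J)+\Omega(b_{J^c},z_{J^c}).
\]
\end{Proposition}
\begin{proof}
Let $\delta=P(x)-b$ and $\gamma=z-\delta=(x-P(x))-u$. The left side equals $\|\gamma_J\|_2^2+\|\delta_{J^c}\|_2^2$, and $\langle\delta,\gamma\rangle\geq0$ by \eqref{eq:firm}. Add $2\langle\delta,\gamma\rangle$, writing $\delta=z-\gamma$ on $J$ and $\gamma=z-\delta$ on $J^c$. This bounds the left side by
\[
\bigl(2\langle z_J,\gamma_J\rangle-\|\gamma_J\|_2^2\bigr)+\bigl(2\langle z_{J^c},\delta_{J^c}\rangle-\|\delta_{J^c}\|_2^2\bigr).
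\]
By Lemma~\ref{lem:order}, the vectors $u_J$, $u_J+\gamma_J$, $b_{J^c}$ and $b_{J^c}+\delta_{J^c}$ are nondecreasing. Each bracket is thus at most the corresponding $\Omega$.
\end{proof}

\begin{Proposition}\label{prop:isotonic}
Let $z\in\bR^n$ be a $1$-Lipschitz function of a standard Gaussian vector, with $\bE z=0$. For every $v\in\cM_n$,
\[
\bE\,\Omega(v,z)\lesssim L+L^{2/3}\|v\|_2^{2/3},\qquad L=\log(en).
\]
\end{Proposition}
\begin{proof}
By Lemma~\ref{lem:convex_order} in the appendix, we may assume that $z$ is standard Gaussian. For $s>0$ put
\[
\omega(s)=\sup_{w\in\cM_n}\bigl\{2\langle z,w-v\rangle-s^{-1}\|w-v\|_2^2\bigr\}.
\]
The unique maximizer is the isotonic regression $w_s=\Proj_{\cM_n}[v+sz]$. We have $0\leq\omega(s)\leq s\|z\|_2^2$, and Danskin's theorem gives $\omega'(s)=s^{-2}\|w_s-v\|_2^2$. Therefore
\begin{align}\label{eq:integral}
\bE\,\Omega(v,z)=\int_0^1s^{-2}\,\bE\|w_s-v\|_2^2\,ds .
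\end{align}
The upper bound in \cite[Theorem 6]{Sha} (compare \cite{Zha}) states that the integrand is at most $10\sum_{i=1}^n(1/k_i^++1/k_i^-)$, where
\[
k_i^+=\max\Bigl\{1\leq k\leq n-i+1:\ v_{i+k-1}-v_i\leq\frac s{\sqrt k}\Bigr\},\qquad k_i^-=\max\Bigl\{1\leq k\leq i:\ v_i-v_{i-k+1}\leq\frac s{\sqrt k}\Bigr\}.
\]
Fix $A>0$ and $k\geq1$. We count the indices with $k_i^+\leq k$. Each satisfies $i>n-k$ or $v_{i+k}-v_i>s/\sqrt{k+1}$. There are at most $k$ of the first kind. Among those of the second kind, at most $2\#\{j:|v_j|>A/\sqrt k\}$ have $v_i$ or $v_{i+k}$ outside $[-A/\sqrt k,A/\sqrt k]$. After $v$ is clipped to this interval, its increments of lag $k$ sum to at most $2A\sqrt k$. So at most $2A\sqrt{k(k+1)}/s\leq3kA/s$ indices remain. Letting $k$ range over the powers of two in $[1,2n)$, we obtain
\[
\sum_{i=1}^n\frac1{k_i^+}\leq\sum_k\frac2k\Bigl(k+\frac{3kA}s+2\#\{j:kv_j^2>A^2\}\Bigr)\lesssim L+\frac{LA}s+\frac{\|v\|_2^2}{A^2}.
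\]
The same bound holds for $k_i^-$. Its infimum over $A$ is at most $C(L+L^{2/3}\|v\|_2^{2/3}s^{-2/3})$. Inserting this in \eqref{eq:integral} completes the proof.
\end{proof}

\subsection{Surrogate estimator}

\begin{proof}[Proof of Theorem~\ref{theo:surrogate}]
The first inequality in \eqref{eq:surrogate} is the triangle inequality. Write $\eta=\eta_\self$ and $\psi(t)=t-\eta(t)$. Both are nondecreasing and $1$-Lipschitz by Lemma~\ref{lem:order}. Put $z=y^\up-m$ and $u=m-b$, so that $u_i=\psi(m_i)$.

The maps $\Prox_g$ and $x\mapsto(\eta(x_j))_j$ are shrinkers, and both send $m$ to $b$. The distance between their values at $y$ equals the distance between their values at $y^\up$. Applying Proposition~\ref{prop:decomposition} to each, with $x=y^\up$, gives for every deterministic $J\subset[N]$
\begin{align}\label{eq:master}
\bE\|\hat\beta-\tilde\beta\|_2^2\leq4\,\bE\,\Omega(u_J,z_J)+4\,\bE\|z_{J^c}\|_2^2 .
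\end{align}
Lemma~\ref{lem:ideal}, applied to the coordinatewise shrinker, gives
\begin{align}\label{eq:Jstar}
|J_\star|\leq\cI\leq20\rho .
\end{align}
Since $\bE\|z\|_2^2\leq N$, the choice $J=\emptyset$ settles the case $N\leq N_0$. Assume that $N$ is large.

\medskip\noindent\emph{Case 1: $\rho\geq(\log N)^{3/2}$.}
Let $\tau=5+\sqrt{2\log N}$ and $J=\{i:|m_i|>\tau\}$. By \eqref{eq:var_central},
\[
\bE\|z_{J^c}\|_2^2\lesssim\sqrt{\log N}\leq\rho^{1/3}.
\]
For $i\in J$, let $E_i$ be the event that the coordinate of $y$ of rank $i$ has its index in $J_\star$. Suppose $m_i>\tau$. The variable $y_i^\up-\max_j\xi_j$ has mean at least $5$. It is a $2$-Lipschitz function of $\xi$, so its variance is at most $4$. When it exceeds $1$, the event $E_i$ occurs. Chebyshev's inequality gives $\bP(E_i)\geq3/4$, and the case $m_i<-\tau$ is symmetric.

Distinct ranks belong to distinct coordinates. Hence $\frac34|J|\leq\sum_{i\in J}\bP(E_i)\leq|J_\star|$. For the same reason, using $|u_i|\leq|\psi(y_i^\up)|+|z_i|$ and $\bE z_i^2\leq1$,
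\[
\tfrac34\|u_J\|_2^2\leq\sum_{i\in J}\bE\bigl[u_i^2\one_{E_i}\bigr]\leq2\sum_{j\in J_\star}\bE\psi(y_j)^2+2|J| .
\]
Now $\psi(y_j)=\xi_j-(\eta(y_j)-\beta_j^\star)$, so the last sum is at most $2|J_\star|+2\rho$. By \eqref{eq:Jstar}, $|J|\lesssim\rho$ and $\|u_J\|_2^2\lesssim\rho$. Since $\rho\geq1$, Proposition~\ref{prop:isotonic} yields
\[
\bE\,\Omega(u_J,z_J)\lesssim\rho^{1/3}\log^{2/3}(e+\rho),
\]
and \eqref{eq:master} gives the claim.

\medskip\noindent\emph{Case 2: $\rho<(\log N)^{3/2}$.}
Let $A=4+\rho^{1/3}$. By \eqref{eq:Jstar}, at least $N/2$ indices have $|\beta_j^\star|\leq1$. Each of them satisfies
\[
\bP(y_j\geq A)\geq\bar\Phi\bigl(5+\sqrt{\log N}\bigr)\geq N^{-2/3}.
\]
If $\eta(A)>2$, these indices alone would give $\rho\geq N^{1/3}/2$, which is false for large $N$. So $\eta(A)\leq2$, and likewise $\eta(-A)\geq-2$.

If $\beta_j^\star>A$, then on the event $\{\xi_j\leq0\}$ we have
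\[
\beta_j^\star-\eta(y_j)\geq\psi(\beta_j^\star)\geq\psi(A)\geq A/2 .
\]
The case $\beta_j^\star<-A$ is symmetric. Every such index contributes at least $A^2/8$ to $\rho$, so there are at most $8\rho^{1/3}$ of them. By \eqref{eq:var_total}, $\bE\|z\|_2^2\lesssim\rho^{1/3}+\ell_N$. Now take $J=\emptyset$ in \eqref{eq:master}.
\end{proof}

\subsection{The lower bounds}

Both constructions use the same test. If $\zeta$ is a square-integrable random vector with $\bE[\zeta_j\mid y_j]=0$ for every $j$, then it is orthogonal in $L_2$ to every square-integrable coordinatewise rule. By Cauchy--Schwarz,
\begin{align}\label{eq:test}
\bigl(\bE\langle\zeta,\hat\beta\rangle\bigr)^2\leq\Delta^2(T,\beta^\star)\,\bE\|\zeta\|_2^2 .
\end{align}
They also use the rearrangement inequality: for $w\in\cM_N$ we have $\langle w,\beta^\up\rangle=\max_\pi\langle\pi w,\beta\rangle$, the maximum being over permutations. In particular $\beta\mapsto\langle w,\beta^\up\rangle$ is convex and permutation-invariant.

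\begin{proof}[Proof of Theorem~\ref{theo:lower}, item 1]
We force the residual to be constant on many blocks, while each block value follows the average noise in its block.

\medskip\noindent\emph{Construction.}
By Lemma~\ref{lem:scores} there is $c_1\in(0,1)$ such that, for large $N$ and all $n_0\geq N/2$,
\begin{align}\label{eq:budget}
\sum_{i=1}^{n_0}\bigl(|\mu_i^{(n_0)}|-1\bigr)_+\geq c_1N .
\end{align}
Let $\Lambda$ be the largest integer with $16\Lambda8^\Lambda\leq c_1N$. For all integers $1\leq l\leq\Lambda$ and $2^\Lambda\leq k<2^{\Lambda+1}$, take a block of $4^l$ coordinates and attach to it the interval $2^{-l}[2k,2k+2]$. These intervals tile $[2,2^{\Lambda+1}]$. Arrange the blocks consecutively, in increasing order of their intervals. Their number is
\[
K=\Lambda2^\Lambda\asymp N^{1/3}\log^{2/3}N .
\]
Let $n_1$ be their total size. Let $\cV\subset\cM_{n_1}$ consist of the vectors that are constant on each block, with value in the attached interval. If $u^1$ is the vector of midpoints, then
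\[
\cV=\Bigl\{u^1+\sum_B\theta_B|B|^{-1/2}\one_B:\ |\theta_B|\leq1\mbox{ for every block }B\Bigr\}.
\]
Every $v\in\cV$ satisfies $4n_1\leq\|v\|_2^2\leq K(2^{\Lambda+2})^2\leq c_1N$. In particular $n_0:=N-n_1\geq N/2$.

Use superscripts $0$ and $1$ for the two parts of a vector in $\bR^{n_0}\times\bR^{n_1}$. Let $\mu=\mu^{(n_0)}$, and let $u^0$ be $\mu$ clipped to $[-1,1]$. For a number $\Gamma$ that is large in terms of $N$, define
\begin{gather*}
\beta^\star=\bigl(0,\Gamma(1,2,\dots,n_1)\bigr),\qquad u=(u^0,u^1),\qquad b=\beta^\star+(\mu,0)-u,\\
\cW=\{u^0\}\times\cV\subset\cM_N,\qquad T=\bigl\{\beta:\ \langle w,\beta^\up\rangle\leq\langle w,b\rangle\mbox{ for all }w\in\cW\bigr\}.
\end{gather*}
The set $T$ is a permutation-invariant polyhedron. For large $\Gamma$ the vector $b$ is nondecreasing, so $b\in T$. Also $\beta^\star\in T$, because $\beta^\star$ is nondecreasing and \eqref{eq:budget} gives
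\[
\langle w,b-\beta^\star\rangle=\sum_i(|\mu_i|-1)_+-\langle w^1,u^1\rangle\geq0\qquad(w\in\cW).
\]

\medskip\noindent\emph{The residual is correlated with the noise.}
Let $x$ be $y$ with its first $n_0$ coordinates sorted. Then $x=b+u+z$ with $z=((\xi^0)^\up-\mu,\xi^1)$. Put $\hat x=\Proj_T[x]$ and $\hat u=x-\hat x$. By symmetry $\hat u^1=y^1-\hat\beta^1$.

Since $b\in T$, we have $\langle\hat u,\hat x-b\rangle\geq0$. Since $\hat x\in T$, we have $\langle w,\hat x-b\rangle\leq0$ for $w\in\cW$. Subtracting gives $\langle\hat u-w,u+z-\hat u\rangle\geq0$, and hence $\|u+z-\hat u\|_2\leq\|u+z-w\|_2$. Equivalently,
\[
2\langle z,\hat u-u\rangle-\|\hat u-u\|_2^2\geq2\langle z,w-u\rangle-\|w-u\|_2^2\qquad(w\in\cW).
\]
Choose $w$ with $\theta_B=\sqrt{2/\pi}\,\sign\langle\xi^1,\one_B\rangle$. The right side then has expectation $2K/\pi$. The left side is at most $\|z^0\|_2^2+2\langle\xi^1,\hat u^1-u^1\rangle$, and $\bE\|z^0\|_2^2\lesssim\ell_N$ by \eqref{eq:var_total}. For large $N$ we conclude that
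\begin{align}\label{eq:correlation}
\bE\langle\xi^1,\hat u^1\rangle\geq K/4 .
\end{align}

\medskip\noindent\emph{The residual is constant on blocks.}
Since $\beta^\star\in T$, both $\|\hat x-\beta^\star\|_2$ and $\|\hat u\|_2$ are at most $\|\xi\|_2$. On the event $E=\{\|\xi\|_2<\Gamma/2\}$, the last $n_1$ entries of $\hat x$ are therefore strictly increasing and exceed all its other entries.

The normal vector $\hat u$ is a nonnegative combination of vectors $\pi w$, where $w$ is a vertex of $\cW$ and $\langle\pi w,\hat x\rangle=\langle w,b\rangle$. As $\langle w,b\rangle\geq\langle w,\hat x^\up\rangle$, each such $\pi w$ gives equality in the rearrangement inequality. On $E$ this forces $(\pi w)^1=w^1$. So $\hat u^1$ is constant on every block.

\medskip\noindent\emph{The test.}
Set $\zeta^0=0$. For $j$ in a block $B$, let $\zeta_j$ be the average of the noise over $B\setminus\{j\}$. Then $\bE[\zeta_j\mid y_j]=0$, $\|\zeta\|_2\leq\|\xi\|_2$, and
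\[
\bE\|\zeta\|_2^2=\sum_B\frac{|B|}{|B|-1}\leq2K .
\]
The vectors $\zeta^1$ and $\xi^1$ have the same sum on each block, so $\langle\zeta^1,\hat u^1\rangle=\langle\xi^1,\hat u^1\rangle$ on $E$. Off $E$ the two differ by at most $2\|\xi\|_2^2$. For $\Gamma$ large enough, \eqref{eq:correlation} and $\bE\langle\zeta,y\rangle=0$ give
\[
-\bE\langle\zeta,\hat\beta\rangle=\bE\langle\zeta^1,\hat u^1\rangle\geq K/5 .
\]
By \eqref{eq:test}, $\Delta^2(T,\beta^\star)\geq K/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}, item 2]
Let $\beta^\star=0$, so that $m=\mu:=\mu^{(N)}$, and put $z=\xi^\up-\mu$. By \eqref{eq:var_total}, $\bE\|z\|_2^2\lesssim\ell_N$. Hence $\|\mu\|_2^2=N-\bE\|z\|_2^2\geq N/2$. Let $\nu=\mu/\|\mu\|_2$ and
\[
T=\{\beta:\langle\nu,\beta^\up\rangle\leq1\}.
\]
This set contains $\nu$ and lies in the half-space $\{\langle\nu,\cdot\rangle\leq1\}$, so $\Proj_T[\mu]=\nu$. It follows that $|\eta_\self(t)|\leq|t|/\|\mu\|_2$ and $\rho\leq2$. Moreover $\cI=0$, and $r_\star=\|\Proj_T[q^{(N)}]\|_2\leq C$ by Lemma~\ref{lem:scores}.

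\medskip\noindent\emph{Fluctuations at each scale.}
Let $k$ range over the powers of two in $[1,N/2]$. Put
\[
v_k=k^{-1/2}\one_{\{i>N-k\}}\in\cM_N,\qquad t_k=\sqrt{2\log(N/k)},\qquad\alpha_k=\frac1{1+t_k}.
\]
Then $\sum_k\alpha_k^2\asymp\ell_N$. We claim that
\begin{align}\label{eq:scale}
0\leq\langle\mu,v_k\rangle\leq\sqrt k/\alpha_k,\qquad\bE\langle z,v_k\rangle_+\geq c\alpha_k .
\end{align}
The sum of the $k$ largest entries of $\xi$ has nonnegative mean. It is at most $kt_k+\sum_j(\xi_j-t_k)_+$, whose mean is at most $kt_k+N\varphi(t_k)\leq k/\alpha_k$. This proves the first claim.

Given $\xi^\up_{N-k}=t$, the same sum is distributed as $X_1+\dots+X_k$, where the $X_i$ are independent standard normal variables conditioned to exceed $t$. Their density is at most $C(1+t_+)$. Let $X_i'$ be independent copies. For any constant $a$, symmetrization and Khintchine's inequality give
\[
\bE\Bigl|\sum_iX_i-a\Bigr|\gtrsim\bE\Bigl(\sum_i(X_i-X_i')^2\Bigr)^{1/2}\geq\sqrt k\,\bE|X_1-X_1'|\gtrsim\frac{\sqrt k}{1+t_+}.
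\]
By Markov's inequality, $\bP(\xi^\up_{N-k}>t_k)\leq N\bar\Phi(t_k)/k\leq1/2$. Thus $\bE|\langle z,v_k\rangle|\gtrsim\alpha_k$, and the second claim follows because $\bE z=0$.

\medskip\noindent\emph{A competitor.}
For a small absolute constant $\varepsilon>0$, let
\[
w=\varepsilon\sum_k\alpha_k\one_{\{\langle z,v_k\rangle>0\}}v_k\in\cM_N .
\]
The Gram matrix of the $v_k$ has nonnegative entries and row sums at most $6$, so $\|w\|_2^2\leq6\varepsilon^2\sum_k\alpha_k^2$. By \eqref{eq:scale}, $0\leq\langle\nu,w\rangle\leq C\varepsilon\leq1$. Hence $w'=w+(1-\langle\nu,w\rangle)\nu$ is nondecreasing, satisfies $\langle\nu,w'\rangle=1$, and lies in $T$.

The projection $\hat w=\Proj_T[\mu+z]$ is at least as close to $\mu+z$ as $w'$ is, and $\langle\mu,\hat w\rangle\leq\langle\mu,w'\rangle$. Therefore
\[
2\langle z,\hat w\rangle-\|\hat w\|_2^2\geq2\langle z,w'\rangle-\|w'\|_2^2\geq2\langle z,w\rangle-2\|w\|_2^2-2|\langle z,\nu\rangle|-2 .
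\]
The Gaussian Poincar\'e inequality gives $\bE|\langle z,\nu\rangle|\leq1$. By \eqref{eq:scale}, the right side has expectation at least $(2c\varepsilon-12\varepsilon^2)\sum_k\alpha_k^2-4$. This is at least $c'\ell_N$ for small $\varepsilon$ and large $N$.

\medskip\noindent\emph{The test.}
Undo the sorting: write $\xi_j-\mu_{\mathrm{rk}(j)}=\zeta_j+\zeta_j'$, where $\zeta_j'$ is the conditional expectation of the left side given $\xi_j$. Then $\bE\|\zeta\|_2^2\leq\bE\|z\|_2^2\lesssim\ell_N$, and $\bE\|\zeta'\|_2^2\leq C$ by Lemma~\ref{lem:scores}. Hence
\[
c'\ell_N\leq\bE\bigl[2\langle\zeta+\zeta',\hat\beta\rangle-\|\hat\beta\|_2^2\bigr]\leq2\bE\langle\zeta,\hat\beta\rangle+C .
\]
By \eqref{eq:test}, $\Delta^2(T,0)\gtrsim\ell_N$. Choosing $f_j=0$ shows that $R\geq\Delta^2(T,0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:main}]
The right side of \eqref{eq:surrogate} is at most $\rho/4+C\ell_N$, so $R+\ell_N\asymp\rho+\ell_N$. If $R/\ell_N\to\infty$, then $\rho/\ell_N\to\infty$ and the right side of \eqref{eq:surrogate} is $o(\rho)$. This proves the first claim. For a constraint with $\beta^\star\in T$ we have $R\leq N$, and hence $\rho\lesssim N$. Theorems~\ref{theo:surrogate} and~\ref{theo:lower} now give the second claim.
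\end{proof}

\section{Summary and Outlook}

Permutation invariance and convexity suffice to make the instance-specific risk of least squares explicit above the level $\sigma_\xi^2\log\log N$. The estimator follows a deterministic coordinatewise rule, and isotonic regression determines how closely it does so in the worst case. Two questions remain open. The first is whether a similar formula holds for all diagonal images of symmetric bodies, which would include the ellipsoids of \cite{Sha}. The second is whether the rigidity of singular values allows the threshold $\log(ep)$ in Theorem~\ref{theo:matrix} to be replaced by a constant.

\appendix
\section{Proof of Theorem~\ref{theo:matrix}}

Take $\sigma_\xi=1$ and, by invariance, $B^\star=\diag(s^\star)$. We use two standard facts (see \cite{Lew}). The first is Mirsky's inequality $\|s(B)-s(B')\|_2\leq\|B-B'\|_F$. The second is
\[
\Prox_g[U\diag(x)V^\top]=U\diag(P(x))V^\top .
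\]
Here $P$ is a shrinker that commutes with sign changes. By Lemma~\ref{lem:order}, $\eta_\self$ is nondecreasing and $1$-Lipschitz.

\begin{Lemma}\label{lem:matrix_ideal}
Let $\Pi:\bR^{p\times d}\to\bR^{p\times d}$ be measurable and of at most linear growth, with $\Pi(UBV^\top)=U\Pi(B)V^\top$ for all orthogonal $U,V$. Then $\cI\leq48\,\bE\|\Pi(Y)-B^\star\|_F^2$.
\end{Lemma}
\begin{proof}
In this proof only, arrange the diagonal of $B^\star$ as $s_1\geq\dots\geq s_p$. The map $\bar\Pi(B)=\bE\Pi(B+G)$ is smooth and equivariant, and its derivative at $B^\star$ in a direction $H$ is $\bE[\langle G,H\rangle\Pi(Y)]$. Changing the signs of column $j$ and, if $j\leq p$, of row $j$ fixes $B^\star$. Hence $\bar\Pi(B^\star)=\diag(a_1,\dots,a_p)$ for some numbers $a_i$.

Let $i<j\leq d$ with $i\leq p$ and $s_i>0$, and let $A=e_ie_j^\top-e_je_i^\top\in\bR^{d\times d}$. Differentiating $\bar\Pi(B^\star e^{tA})=\bar\Pi(B^\star)e^{tA}$ at $t=0$ gives
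\[
\bE\bigl[\langle G,B^\star A\rangle\Pi(Y)\bigr]=\bar\Pi(B^\star)A .
\]
We have $\|B^\star A\|_F^2\leq2s_i^2$ and $\|\bar\Pi(B^\star)A\|_F^2\geq a_i^2$. The matrices $B^\star A$ for different pairs are orthogonal. The bias--variance decomposition and Bessel's inequality yield
\[
\bE\|\Pi(Y)-B^\star\|_F^2\geq\sum_{i:\,s_i>0}\Bigl((a_i-s_i)^2+\frac{(d-i)a_i^2}{2s_i^2}\Bigr)\geq\sum_{i=1}^p\min\Bigl\{\frac{s_i^2}4,\frac{d-i}8\Bigr\}.
\]
For $i\leq d/2$ the summand is at least $\min\{s_i^2,d\}/16$. These indices make up at least a third of $[p]$, and they carry the largest terms of $\cI$.
\end{proof}

Thus $\cI\lesssim R$ and $\cI\lesssim\rho$. Let $J=\{i:s_i^\star>\sqrt d\}$, so that $\cI=kd+\|s^\star_{J^c}\|_2^2$.

\medskip\noindent\emph{The explicit rate.}
Let $B'=\diag(s_J^\star)$. Let $Y'$ be $B'$ plus the submatrix $G'$ of $G$ whose rows and columns lie outside $J$, kept in place. Then $\bE\|Y-Y'\|_F^2\leq2\cI$ and $\|B^\star-B'\|_F^2\leq\cI$. Orthogonal transformations of the rows and columns outside $J$ fix $B'$. Therefore
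\[
\|\Prox_g[Y']-B'\|_F=\|P(x)-s_J^\star\|_2,\qquad x=(s(G'),s_J^\star).
\]
Apply Proposition~\ref{prop:decomposition} to $x$ and $s^\circ$. Their difference vanishes on $J$, and it is a centered $1$-Lipschitz function of $G'$. Also $\|P(s^\circ)_{J^c}\|_2\leq2r_\star$. By Proposition~\ref{prop:isotonic}, $\bE\|P(x)-P(s^\circ)\|_2^2\lesssim L+L^{2/3}r_\star^{2/3}$. With Young's inequality we get
\[
\bigl|\sqrt R-\|P(s^\circ)-s^\star\|_2\bigr|\leq4\sqrt\cI+\tfrac12r_\star+C\sqrt L .
\]
Since $r_\star\leq\|P(s^\circ)-s^\star\|_2+\sqrt\cI$ and $\cI\lesssim R$, this gives $R+L\asymp r_\star^2+L$.

\medskip\noindent\emph{The surrogate.}
Put $z=s(Y)-m$, $b=P(m)$, $u=m-b$ and
\[
\epsilon^2=\bE\,\Omega(u_J,z_J)+\bE\,\Omega(b_{J^c},z_{J^c}).
\]
By Proposition~\ref{prop:decomposition}, both $P(s(Y))$ and $\eta_\self(s(Y))$ are within $\epsilon$ of $b+z_J$ in $L_2$. The matrices $\hat B$ and $\tilde B$ have the same singular vectors, so $\bE\|\hat B-\tilde B\|_F^2\leq4\epsilon^2$.

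By Mirsky's inequality, $\eta_\self(s(Y))$ is within $\sqrt\rho$ of $s^\star$ in $L_2$. As $\bE z=0$, it follows that $\|b-s^\star\|_2\leq\sqrt\rho+\epsilon$. By Weyl's inequality, $|m_i-s_i^\star|\leq\bE\|G\|_{\mathrm{op}}\leq2\sqrt d$. Hence
\[
\|u_J\|_2+\|b_{J^c}\|_2\leq3\sqrt\cI+2\|b-s^\star\|_2\lesssim\sqrt\rho+\epsilon .
\]
Proposition~\ref{prop:isotonic} gives $\epsilon^2\lesssim L+L^{2/3}\rho^{1/3}+L^{2/3}\epsilon^{2/3}$, and Young's inequality absorbs the last term.\qed

\section{Auxiliary lemmas}

\subsection{Probabilistic tools}\label{sec:tools}

The following convex domination is known; see \cite{Har} for a closely related statement. We include its short proof.

\begin{Lemma}\label{lem:convex_order}
Let $z\in\bR^n$ be a centered $1$-Lipschitz function of a standard Gaussian vector, and let $G$ be standard Gaussian in $\bR^n$. Then $\bE f(z)\leq\bE f(G)$ for every convex $f:\bR^n\to[0,\infty)$.
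\end{Lemma}
\begin{proof}
Write $z=F(W_1)$ for a Brownian motion $W$. The Clark--Ocone formula gives $z=\int_0^1A_t\,dW_t$, where $A_t=\bE[DF(W_1)\mid W_t]$ has operator norm at most one. Let $W'$ be an independent Brownian motion in $\bR^n$, and put $z'=\int_0^1(I-A_tA_t^\top)^{1/2}dW_t'$. By L\'evy's characterization, $z+z'$ is standard Gaussian. Since $\bE[z'\mid W]=0$, Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
We use a clipped form of the comparison between the Wasserstein distance and a negative Sobolev norm \cite{BL,Pey}. Let
\[
F(t)=\sum_j\Phi(t-\beta_j^\star),\qquad\hat F(t)=\#\{j:y_j\leq t\}.
\]
For $0<s<N$, let $Q(s)=F^{-1}(s)$ and $\hat Q(s)=y^\up_{\lceil s\rceil}$. Let $\kappa$ denote clipping to $[-\tau',\tau']$, where $\tau'=\tau+\sqrt{2\log N}$. Put $D^2=\int_0^N(\kappa\hat Q(s)-\kappa Q(s))^2ds$.

The integrand equals $2\int|\kappa\hat Q(s)-t|\,dt$, where $t$ runs strictly between $\kappa Q(s)$ and $\kappa\hat Q(s)$. For such $t$ we have $|t|<\tau'$, and $s$ lies between $F(t)$ and $\hat F(t)$. Monotonicity of $\hat Q$ gives $|\kappa\hat Q(s)-t|\leq|\kappa\hat Q(F(t))-t|$. By Fubini's theorem, Cauchy--Schwarz and the substitution $s=F(t)$,
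\[
D^2\leq2\int_{-\tau'}^{\tau'}|\hat F(t)-F(t)|\,|\kappa\hat Q(F(t))-t|\,dt\leq2D\Bigl(\int_{-\tau'}^{\tau'}\frac{(\hat F-F)^2}{F'}\Bigr)^{1/2}.
\]
Now $\bE(\hat F(t)-F(t))^2=\sum_j(\Phi\bar\Phi)(t-\beta_j^\star)$, and $(\Phi\bar\Phi)(t)\lesssim\varphi(t)/(1+|t|)$. Since $Q$ is deterministic,
\[
\sum_{i=1}^N\Var(\kappa y_i^\up)\leq\bE D^2\lesssim\int_{-\tau'}^{\tau'}\frac{dt}{1+\min_j|t-\beta_j^\star|}.
\]
If $|m_i|\leq\tau$, then $|y_i^\up-\kappa y_i^\up|\leq(|z_i|-\sqrt{2\log N})_+$. By Gaussian concentration this has second moment at most $4/N$. Hence
\[
\sum_{i:\,|m_i|\leq\tau}\bE z_i^2\lesssim1+\int_{-\tau'}^{\tau'}\frac{dt}{1+\min_j|t-\beta_j^\star|},
\]
which implies \eqref{eq:var_central}.

Suppose next that $|\beta_j^\star|\leq A$ for all $j$. Then all $|m_i|$ are at most $\tau=A+\sqrt{2\log N}$, and the integral is at most $C(A+\ell_N)$. This proves \eqref{eq:var_total} in that case. In general, let $S=\{j:|\beta_j^\star|\leq A\}$. Compare $y^\up$ with the rearrangement of the deterministic vector $(\bE(y_S)^\up,\beta^\star_{S^c})$. Since sorting is $1$-Lipschitz,
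\[
\bE\|z\|_2^2\leq\bE\|(y_S)^\up-\bE(y_S)^\up\|_2^2+|S^c|\lesssim A+\ell_N+|S^c|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
Drop the superscript $(n)$, and let $H_k$ be the harmonic numbers, with $H_0=0$. The function $h=-\log\bar\Phi$ is convex and increasing, and the $h(\xi_j)$ are standard exponential variables. By Jensen's inequality,
\begin{align}\label{eq:jensen}
h(\mu_i)\leq\bE h(\xi_i^\up)=H_n-H_{n-i}.
\end{align}
For $i<n$ this is at most $\log(n/(n-i))$, so $\Phi(\mu_i)\leq i/n$. By symmetry $\Phi(\mu_i)\geq(i-1)/n$. For the remaining claims we may assume $n\geq4$.

We have $(\Phi^{-1})'(r)\lesssim1/\min\{r,1-r\}$, and $\Phi(q_i)$ also lies in $[(i-1)/n,i/n]$. So $|\mu_i-q_i|\lesssim1/\min\{i-1,n-i\}$ for $1<i<n$. With $t_1=\Phi^{-1}(1-1/n)$,
\[
t_1\leq\mu_n\leq t_1+n\bE(\xi_1-t_1)_+\leq t_1+1,\qquad0\leq q_n-t_1\leq C .
\]
The index $i=1$ is symmetric. Thus $\|\mu-q\|_2\lesssim1$, and \eqref{eq:var_total} with $A=0$ completes item 1.

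For item 2, put $\bar\mu(t)=\bE[\mu_{\mathrm{rk}(1)}\mid\xi_1=t]=\bE\mu_{n-X}$, where $X$ is binomial with parameters $n-1$ and $r=\bar\Phi(t)$. The function $\bar\mu$ is odd and nondecreasing. From $H_k=\int_0^1\frac{1-x^k}{1-x}dx$ we get
\[
\bE H_X=\sum_{k=1}^{n-1}\frac{1-(1-r)^k}k\geq H_{n-1}+\log r .
\]
By Jensen's inequality and \eqref{eq:jensen}, $h(\bar\mu(t))\leq H_n-\bE H_X\leq h(t)+1/n$. Together with oddness, this gives $|\Phi(\bar\mu(t))-\Phi(t)|\leq1/n$.

Let $t_2=\Phi^{-1}(1-2/n)$. For $0\leq t\leq t_2$ it follows that $|t-\bar\mu(t)|\lesssim1/(n\bar\Phi(t))$. For $t>t_2$ we have $\bar\mu(t_2)\leq\bar\mu(t)\leq\mu_n$, so $|t-\bar\mu(t)|\leq t-t_2+C$. Therefore
\[
n\bE(\xi_1-\bar\mu(\xi_1))^2\lesssim n\int_{2/n}^{1/2}\frac{dr}{(nr)^2}+n\bE\bigl[(\xi_1-t_2+C)^2\one_{\{\xi_1>t_2\}}\bigr]\lesssim1.\qedhere
\]
\end{proof}

\subsection{Computation of Example~\ref{ex:two}}\label{sec:computation}

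Put $a=N^{1/5}$, $\varepsilon=N^{-1/2}$ and $q=q^{(N-1)}$. We have $a_\star=0$, $\cI=1$ and $y^\circ=(a,q)$. By \eqref{eq:rate},
\[
\sqrt R=\|\Proj_T[y^\circ]-\beta^\star\|_2+O(\sqrt{\ell_N}).
\]

\paragraph{The set $T_1$.} Write the projection as $b=\theta x+(1-\theta)v$, with $\theta\in[0,1]$, $\|x\|_1\leq a$ and $\|v\|_\infty\leq\varepsilon$. Comparison with the competitor $\varepsilon\sign(y^\circ)$ gives, for large $N$,
\[
\varepsilon\|y^\circ\|_1-\tfrac12\leq\langle y^\circ,b\rangle\leq\theta a^2+(1-\theta)\varepsilon\|y^\circ\|_1 .
\]
Since $\varepsilon\|y^\circ\|_1\asymp\sqrt N\gg a^2$, we get $\theta\lesssim N^{-1/2}$ and $\|b\|_2\leq2$. So $R=(1+o(1))a^2$.

\paragraph{The set $T_2$.} Let $\lambda$ solve $\sum_i(|q_i|-\lambda)_+=\lambda$. Then $\lambda\leq\|q\|_\infty\leq\sqrt{2\log N}$, and at most $\lambda$ of the $|q_i|$ exceed $\lambda+1$. Hence $\lambda=(1+o(1))\sqrt{2\log N}$.

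Let $x$ be $y^\circ$ soft-thresholded at level $\lambda$, so that $\|x\|_1=a$. Let $v$ be $y^\circ$ clipped to $[-\varepsilon,\varepsilon]$. The residual $y^\circ-x-v$ is normal to $aB_1^N$ at $x$ and to $\varepsilon B_\infty^N$ at $v$, so $\Proj_{T_2}[y^\circ]=x+v$. Finally $\|v\|_2\leq1$, and
\[
\lambda^2\leq\|x-\beta^\star\|_2^2\leq\lambda^2+\lambda(\|q\|_\infty-\lambda).
\]
So $R=(2+o(1))\log N$.

\end{document}
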